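# Extreme non-multiplicativity of the complexity of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum complexity of a channel is the least output dimension of a channel with the same non-commutative confusability graph. We show that this parameter can collapse under parallel use. For infinitely many $n$ there is a channel on $M_n$ whose complexity, and even whose subcomplexity, is at least $\frac19\sqrt{n/\ln n}$, while its regularised complexity is at most $12$. One use thus requires about half as many qubits as the input, whereas many uses require fewer than four qubits each. For classical complexity, the corresponding ratio is at most logarithmic in $n$. A related family shows that the non-commutative Haemers bound collapses in the same way. We also exhibit graphs $G$ of unbounded quantum complexity $\gamma(G)$ for which $\gamma(G\boxtimes G)=O(\gamma(G))$, answering a question of Levene, Paulsen and Todorov.

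## I. Introduction

Shannon [13] observed that the zero-error properties of a classical channel are encoded in its confusability graph, and that parallel use corresponds to the strong product of graphs. Duan, Severini and Winter [7] extended both observations to a quantum channel $\Phi:M_n\to M_k$ with Kraus operators $A_1,\dots,A_m$. Here the graph is replaced by the operator system
$$\mathcal S_\Phi=\operatorname{span}\{A_a^*A_b: 1\le a,b\le m\},$$
and parallel use corresponds to the tensor product.

Levene, Paulsen and Todorov [10] asked how large an output is needed to produce a given operator system $\mathcal S\subseteq M_n$. They defined the *quantum complexity* $\gamma(\mathcal S)$ as the least $k$ for which some channel $\Phi:M_n\to M_k$ satisfies $\mathcal S_\Phi=\mathcal S$. Requiring only $\mathcal S_\Phi\subseteq\mathcal S$ gives the *quantum subcomplexity* $\beta(\mathcal S)\le\gamma(\mathcal S)$. The subcomplexity bounds the zero-error capacity from above. It is also the quantum chromatic number of $\mathcal S^\perp$, which Stahlke [14] introduced in his study of zero-error source coding. It has since been refined by Boreland, Todorov and Winter [3], and by Gribling and Li [9] through their non-commutative Haemers bound. Both parameters are considered under Morita equivalence in [4].

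The cost per use of a channel that is used many times is measured by the regularisations
$$\gamma^\infty(\mathcal S)=\lim_{r\to\infty}\gamma(\mathcal S^{\otimes r})^{1/r},\qquad \beta^\infty(\mathcal S)=\lim_{r\to\infty}\beta(\mathcal S^{\otimes r})^{1/r}.$$
An example in [10] has $\gamma(\mathcal S)=3$ and $\gamma(\mathcal S\otimes\mathcal S)\le 8$, so some saving is possible. Whether any saving is possible for graphs was left open there.

Classically, the extent of such savings is well understood. Alon and Orlitsky [1] showed that they can be unbounded in source coding. However, the covering arguments of McEliece and Posner [12] and of Feder, Kushilevitz, Naor and Nisan [8] limit them to $\log_2\log_2 n+O(1)$ bits per use, where $n$ is the size of the input alphabet.

Our main result is that the quantum saving can be exponentially larger. For all $h,r\ge2$, we construct an operator system $\mathcal S\subseteq M_{6rh^2}$ such that
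$$\beta(\mathcal S)\ge h\qquad\text{and}\qquad \gamma(\mathcal S^{\otimes j})\le jh\,11^j\quad(1\le j\le r)$$
(Theorem V.2). The factor $h$ is therefore paid once for the whole block of uses. Taking $r$ of order $\ln h$ gives channels that need $(\frac12-o(1))\log_2 n$ qubits for one use, and fewer than four qubits per use asymptotically (Corollary V.3).

The construction starts from a space of matrices in which a certain linear functional vanishes on every element of rank less than $h$. Over the ring $\mathbb C[t]/(t^{\ell})$, the same functional is non-zero on elements of rank at most three. A single copy of this ring can serve all the tensor factors. We return from the ring to $\mathbb C$ by extracting a coefficient, an idea that comes from Bini's work on approximate bilinear algorithms [2]. The remaining work is to turn these matrices into a trace-preserving map with exactly the required confusability graph.

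Section II recalls the classical limit on savings and settles the question about graphs (Theorem II.2). The graphs used there have complexity only logarithmic in their order. Section III describes how the complexity depends on the unit of an operator system, and gives an elementary example with $\beta(\mathcal S)\ge n-n^{1/3}$ and $\gamma(\mathcal S\otimes\mathcal S)\le 2n^{4/3}$ (Theorem III.3). Section IV constructs the matrix space, and Section V contains the main theorem and its consequences.

We write $M_{k,n}$ for the complex $k\times n$ matrices, $M_n=M_{n,n}$ and $[n]=\{1,\dots,n\}$. The standard basis vectors are $e_a$, and $E_{a,b}=e_ae_b^*$. An *operator system* is a self-adjoint subspace $\mathcal X\subseteq M_n$ containing the identity $I_n$, and $\mathcal X^+$ is its set of positive semi-definite elements. Every operator system is the confusability graph of a channel [7], [10]. The parameters that we regularise are submultiplicative, so by Fekete's lemma each regularisation is also the infimum over $r$.

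## II. Graph parameters

For vertices $x,y$ of a graph $G$, we write $x\simeq y$ if they are equal or adjacent. The parameter $\gamma(G)$ is the least $k$ for which there are non-zero vectors $v_x\in\mathbb C^k$ with $\langle v_x,v_y\rangle\neq0$ exactly when $x\simeq y$. For $\beta(G)$, one requires only that $\langle v_x,v_y\rangle=0$ whenever $x\not\simeq y$. These agree with the parameters of the graph operator system [10, Theorem IV.10]. If $G$ has no isolated vertices, $\gamma(G)$ is its complex minimum semidefinite rank.

The classical complexity of $G$ is the least size of the output alphabet of a classical channel with confusability graph $G$. It equals the intersection number $\operatorname{int}(G)$, the least number of cliques such that every pair $x\simeq y$ lies in one of them. One has $\beta(G)\le\gamma(G)\le\operatorname{int}(G)$; see [10, Section II].

Set $\operatorname{int}^\infty(G)=\lim_r\operatorname{int}(G^{\boxtimes r})^{1/r}$. The next proposition follows by the argument of [8], [12], and we include it for comparison.

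**Proposition II.1.** *If $G$ has $n$ vertices, then $\operatorname{int}(G)\le 1+2\operatorname{int}^\infty(G)\ln n$.*

*Proof.* Let $F$ be a non-empty set of ordered pairs $(x,y)$ with $x\simeq y$, and let $\theta$ be the largest proportion of $F$ lying in a single clique. Every clique of $G^{\boxtimes r}$ is contained in a product of cliques of $G$, so it contains at most a proportion $\theta^r$ of $F^r$. Hence $\theta\ge1/\operatorname{int}^\infty(G)$.

Now choose cliques greedily, applying this observation to the pairs not yet covered. After $k$ steps, at most $n^2\exp(-k/\operatorname{int}^\infty(G))$ pairs remain. This is less than $1$ once $k>2\operatorname{int}^\infty(G)\ln n$. ∎

The question left open in [10, Section IV] is whether $\gamma(G\boxtimes H)<\gamma(G)\gamma(H)$ can occur. We answer it using complements of shift graphs. Orthogonal representations of shift graphs, and of line digraphs generally, were studied by Chawin and Haviv [5], who also pass from vectors to their spans as below. The use of exterior products follows Lovász [11].

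For $N\ge2$, let $G_N$ have as vertices the ordered pairs $(a,b)$ of distinct elements of $[N]$, with
$$(a,b)\simeq(c,d)\iff a\ne d\text{ and }b\neq c.$$

**Theorem II.2.** *For all $N\ge 2$ and $r\ge1$,*
$$\beta(G_N)\ge\log_2N\qquad\text{and}\qquad \operatorname{int}(G_N^{\boxtimes r})\le 3r\,16^r\log_2N .$$
*In particular, $\gamma(G_N)\to\infty$, while $\gamma(G_N\boxtimes G_N)\le1536\,\gamma(G_N)$.*

*Proof.* Let $k=\beta(G_N)$, and choose non-zero vectors $v_{a,b}\in\mathbb C^k$ with $v_{a,b}\perp v_{b,c}$. Put $\mathcal U_a=\operatorname{span}\{v_{a,c}:c\ne a\}$, and let $w_a$ be the exterior product of a basis of $\mathcal U_a$.

Suppose that $a\neq b$. If $\mathcal U_a$ and $\mathcal U_b$ have different dimensions, then $w_a\perp w_b$. Otherwise, $\langle w_a,w_b\rangle$ is the determinant of the matrix of inner products between the two bases. This matrix is singular, since $0\ne v_{a,b}\in\mathcal U_a\cap\mathcal U_b^\perp$. The exterior algebra of $\mathbb C^k$ therefore contains $N$ non-zero pairwise orthogonal vectors, and so $N\le2^k$.

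For $T\subseteq[N]$, the set $\{(a,b):a\in T,\ b\notin T\}$ is a clique. If $(a,b)\simeq(c,d)$, then $\{a,c\}\cap\{b,d\}=\emptyset$, so for a uniformly random $T$ this clique contains both vertices with probability at least $1/16$. A product of $r$ independent such cliques contains a given pair $x\simeq y$ of $G_N^{\boxtimes r}$ with probability at least $16^{-r}$.

There are at most $N^{4r}$ pairs. Hence $m$ independent products cover all of them with positive probability whenever $m>4r16^r\ln N$. The least such integer is at most $3r16^r\log_2N$. ∎

The upper bound in Theorem II.2 is attained by classical channels. By Proposition II.1, such an argument can save only a logarithmic factor per use. The larger savings below have a different source.

## III. Quantum channels and changes of unit

It will be convenient to let the sum $\sum_aA_a^*A_a$ differ from the identity.

**Definition III.1.** Let $\mathcal X\subseteq M_n$ be an operator system and let $X\in\mathcal X^+$. A *realisation* of $X$ in $\mathcal X$ of *size* $k$ is a finite family $(A_a)$ in $M_{k,n}$ such that
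$$A_a^*A_b\in\mathcal X\ \text{ for all }a,b,\qquad \sum_aA_a^*A_a=X.$$
Its *span* is $\operatorname{span}\{A_a^*A_b\}$. If $X$ is invertible, we write
$$\mathcal X[X]=X^{-1/2}\mathcal XX^{-1/2},$$
which is again an operator system.

**Lemma III.2.**

(i) *Let $\lambda,\lambda'>0$. Realisations of $X$ and $X'$ in $\mathcal X$ yield a realisation of $\lambda X+\lambda'X'$. Its size is the sum of their sizes, and its span is the sum of their spans.*

(ii) *Realisations of $X$ in $\mathcal X$ and of $X'$ in $\mathcal X'$ yield a realisation of $X\otimes X'$ in $\mathcal X\otimes\mathcal X'$. Its size is the product of their sizes, and its span is the tensor product of their spans.*

(iii) *Every non-zero $X\in\mathcal X^+$ has a realisation of size $\operatorname{rank}X$ with span $\mathbb CX$. If $X$ has a realisation of size $k$, then $X$ is a sum of elements of $\mathcal X^+$ of rank at most $k$.*

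(iv) *Let $X\in\mathcal X^+$ be invertible and let $\mathcal S=\mathcal X[X]$. Then $\beta(\mathcal S^{\otimes j})$ is the least size of a realisation of $X^{\otimes j}$ in $\mathcal X^{\otimes j}$. Moreover, $\gamma(\mathcal S^{\otimes j})$ is the least size of such a realisation with span $\mathcal X^{\otimes j}$.*

*Proof.* For (i), take the matrices $\begin{bmatrix}\sqrt\lambda A_a\\0\end{bmatrix}$ together with the matrices $\begin{bmatrix}0\\\sqrt{\lambda'}A'_b\end{bmatrix}$. For (ii), take the matrices $A_a\otimes A_b'$.

For the first assertion of (iii), write $X=A^*A$, where $A$ has $\operatorname{rank}X$ rows. For the second, use the summands $A_a^*A_a$.

For (iv), a family $(A_a)$ is a realisation of $X^{\otimes j}$ in $\mathcal X^{\otimes j}$ exactly when the matrices $A_a(X^{-1/2})^{\otimes j}$ are Kraus operators of a channel $\Phi$ with $\mathcal S_\Phi\subseteq\mathcal S^{\otimes j}$. This inclusion is an equality exactly when the span of the realisation is $\mathcal X^{\otimes j}$. ∎

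A change of unit already gives a polynomial saving, for a channel that can hardly be compressed in a single use. Recall that $\beta(\mathcal S)\le n$ for every operator system $\mathcal S\subseteq M_n$.

**Theorem III.3.** *Let $k\ge2$, $r\ge1$ and $n=k^3$. There is an operator system $\mathcal S\subseteq M_n$ such that*
$$\beta(\mathcal S)\ge n-k\qquad\text{and}\qquad\gamma(\mathcal S^{\otimes j})\le n\,(2k)^{j-1}\quad(1\le j\le r).$$

*Proof.* Let $\omega=k^{-1/2}\sum_ae_a\otimes e_a$. On $\mathbb C^k\otimes\mathbb C^k\otimes\mathbb C^k$, set
$$\mathcal B=M_k\otimes M_k\otimes I_k,\qquad R=I_k\otimes\omega\omega^*.$$
Then $R$ is a projection of rank $k$, and $R\notin\mathcal B$. Put
$$\mathcal X=\mathcal B+\mathbb CR,\qquad \delta=\frac1{r+1},\qquad X=I_n-\delta R,\qquad \mathcal S=\mathcal X[X].$$

In any expression of $X$ as a sum of elements of $\mathcal X^+$, some summand has the form $D\otimes I_k-cR$ with $c>0$. Taking its partial trace over the third factor gives $kD\ge (c/k)I_{k^2}$. Thus $D$ is invertible, and the summand has rank at least $n-k$. By Lemma III.2 (iii) and (iv), $\beta(\mathcal S)\ge n-k$.

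Fix $j\le r$. For $T\subseteq[j]$, let $R_T$ be the tensor product with $R$ in the positions of $T$ and $I_n$ elsewhere. For non-empty $T$, put $T'=T\setminus\{\min T\}$. Rearranging the expansion $X^{\otimes j}=\sum_T(-\delta)^{|T|}R_T$ gives
$$X^{\otimes j}=\sum_{|T|\text{ even}}\lambda_TR_T+\sum_{|T|\text{ odd}}\delta^{|T|}(R_{T'}-R_T),\tag{1}$$
where $\lambda_T\ge\delta^{|T|}(1-j\delta)>0$. Each difference $R_{T'}-R_T$ is a tensor product with one factor $I_n-R$ and all other factors equal to $I_n$ or $R$.

The matrices $e_a^*\otimes e_b^*\otimes I_k$ form a realisation of $I_n$ of size $k$ and span $\mathcal B$. The projections $R$ and $I_n-R$ have realisations of sizes $k$ and $n-k$. By Lemma III.2, equation (1) yields a realisation of $X^{\otimes j}$ of size
$$2^{j-1}k^j+2^{j-1}k^{j-1}(n-k)=n(2k)^{j-1}.$$

It remains to find its span. Let $\mathcal X_T$ be the tensor product with $\mathbb CR$ in the positions of $T$ and $\mathcal B$ elsewhere. If $|T|$ is even, the term indexed by $T$ has span $\mathcal X_T$. If $|T|$ is odd, the spans of the terms indexed by $T$ and $T'$ together contain $\mathcal X_T$, since $R=I_n-(I_n-R)$. The span is therefore $\sum_T\mathcal X_T=\mathcal X^{\otimes j}$, and Lemma III.2 (iv) applies. ∎

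## IV. A matrix space and its tensor powers

We now prepare the examples with bounded regularised complexity. Throughout this section, fix integers $h,r\ge2$ and set
$$\ell=rh-1,\qquad p=h+\ell h=rh^2.$$
Note that $h\le\ell$ and $r(h-1)<\ell$.

Let $J_d=\sum_{a=1}^{d-1}E_{a,a+1}\in M_d$ be the nilpotent Jordan block. With respect to the decomposition $\mathbb C^p=\mathbb C^h\oplus(\mathbb C^\ell\otimes\mathbb C^h)$, define
$$K=\begin{bmatrix}J_h&0\\0&J_\ell\otimes I_h\end{bmatrix},\qquad \Pi=\begin{bmatrix}I_h&0\\0&0\end{bmatrix},$$
$$P=\begin{bmatrix}0&e_h^*\otimes I_h\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}0&0\\e_\ell\otimes I_h&0\end{bmatrix},$$
where $e_h,e_\ell\in\mathbb C^\ell$. Let
$$\mathcal L=\{Z\in M_p: KZ-ZK=PZQ\}.\tag{2}$$

Denote the diagonal blocks of $Z\in M_p$ by $M\in M_h$ and $N=[N_{a,b}]_{a,b=1}^\ell\in M_\ell(M_h)$. Then $PZQ=N_{h,\ell}\oplus0$. Writing $[A,B]=AB-BA$, we see that every $Z\in\mathcal L$ satisfies
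$$[J_h,M]=N_{h,\ell}\qquad\text{and}\qquad[J_\ell\otimes I_h,N]=0.\tag{3}$$
Conversely, if (3) holds, then $M\oplus N\in\mathcal L$. In particular, $\Pi\in\mathcal L$.

**Lemma IV.1.** *If $Z\in\mathcal L$ and $\operatorname{rank}Z<h$, then $\operatorname{tr}(\Pi Z)=0$.*

*Proof.* A matrix commuting with $J_d$ is a polynomial in $J_d$, and its $(a,d)$ entry is the coefficient of $J_d^{d-a}$. If this entry is non-zero, then the matrix is $J_d^s$ times an invertible matrix for some $s\le d-a$. Its rank is then at least $a$.

For $b,b'\in[h]$, the matrix $(I_\ell\otimes e_b)^*N(I_\ell\otimes e_{b'})$ commutes with $J_\ell$ by (3). It is a submatrix of $Z$, so its rank is less than $h$, and hence its $(h,\ell)$ entry is zero. Thus $N_{h,\ell}=0$.

By (3) again, $M$ commutes with $J_h$. Since $\operatorname{rank}M<h$, it is a polynomial in $J_h$ without constant term. Therefore $\operatorname{tr}(\Pi Z)=\operatorname{tr}M=0$. ∎

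This obstruction disappears when we allow entries in $\mathbb C[t]$ and work modulo $t^\ell$.

**Lemma IV.2.** *There are $p\times3$ polynomial matrices $U_a(t)$ and $3\times p$ polynomial matrices $V_a(t)$, for $a\in[h]$, such that:*

(i) *for all $a,b\in[h]$ and $0\le s<\ell$, the coefficient of $t^s$ in $U_a(t)V_b(t)$ belongs to $\mathcal L$;*

(ii) $\sum_aU_a(t)V_a(t)=t^{h-1}\Pi$.

*Proof.* Consider the column $x(t)=\sum_{a=1}^\ell t^{a-1}e_a$ and the row $y(t)=\sum_{b=1}^\ell t^{\ell-b}e_b^*$. For $C\in M_h$, put
$$Z_C(t)=t^{h-1}C\ \oplus\ \bigl(x(t)y(t)\otimes[J_h,C]\bigr).$$
For $0\le s<\ell$, the coefficient of $t^s$ in $x(t)y(t)$ is $J_\ell^{\ell-1-s}$. Also, the $(h,\ell)$ entry of $x(t)y(t)$ is $t^{h-1}$. Hence the coefficient of $t^s$ in $Z_C(t)$ satisfies (3), and so it belongs to $\mathcal L$.

Define
$$U_a(t)=\begin{bmatrix}t^{h-1}e_a&0&0\\0&x(t)\otimes J_he_a&-x(t)\otimes e_a\end{bmatrix},\qquad
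V_b(t)=\begin{bmatrix}e_b^*&0\\0&y(t)\otimes e_b^*\\0&y(t)\otimes e_b^*J_h\end{bmatrix}.$$
Then $U_a(t)V_b(t)=Z_{E_{a,b}}(t)$, which proves (i). Since $[J_h,I_h]=0$, we have
$$\sum_aU_a(t)V_a(t)=Z_{I_h}(t)=t^{h-1}\Pi,$$
which is (ii). ∎

The saving occurs in the next lemma, where the same variable $t$ is used in every tensor factor.

**Lemma IV.3.** *Let $1\le d\le j\le r$. Suppose that $d$ of the pairs $(\mathcal M_i,\Pi_i)$, $i\in[j]$, are equal to $(\mathcal L,\Pi)$ or $(\mathcal L^*,\Pi)$, and that the others are equal to $(M_p,I_p)$. Then, for some $k\le 3^d\,dh$, there are finite families $(U_a)$ in $M_{p^j,k}$ and $(V_a)$ in $M_{k,p^j}$, with the same index set, such that*
$$U_aV_b\in\bigotimes_{i=1}^j\mathcal M_i\ \text{ for all }a,b,\qquad\sum_aU_aV_a=\bigotimes_{i=1}^j\Pi_i.$$

*Proof.* For each position, we choose a left family and a right family of polynomial matrices.

- For $\mathcal L$, use $U_a(t)$ and $V_a(t)$ from Lemma IV.2.
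- For $\mathcal L^*$, use $V_a(t)^*$ and $U_a(t)^*$, where adjoints are taken coefficientwise.
- For $M_p$, use the constant matrices $e_a$ and $e_a^*$, for $a\in[p]$.

For a multi-index $a=(a_1,\dots,a_j)$, let $\widetilde U_a(t)$ and $\widetilde V_a(t)$ be the tensor products of the corresponding left and right matrices. They have $3^d$ columns and $3^d$ rows, respectively. Setting $q=d(h-1)$, we have
$$\sum_a\widetilde U_a(t)\widetilde V_a(t)=t^q\bigotimes_{i=1}^j\Pi_i.\tag{4}$$

The coefficient of $t^q$ in $\widetilde U_a(t)\widetilde V_b(t)$ is a sum of tensor products whose factors are coefficients of degree at most $q$ in the individual positions. Since $q\le r(h-1)<\ell$, Lemma IV.2 (i) shows that this coefficient lies in $\bigotimes_i\mathcal M_i$.

Write $\widetilde U_a(t)=\sum_s\widetilde U_{a,s}t^s$ and $\widetilde V_a(t)=\sum_s\widetilde V_{a,s}t^s$, and set
$$U_a=\begin{bmatrix}\widetilde U_{a,0}&\cdots&\widetilde U_{a,q}\end{bmatrix},\qquad V_a=\begin{bmatrix}\widetilde V_{a,q}\\\vdots\\\widetilde V_{a,0}\end{bmatrix}.$$
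Then $U_aV_b$ is the coefficient just considered, and the required sum follows from (4). The inner dimension is $k=3^d(q+1)\le3^d\,dh$. ∎

To obtain positivity, we place $\mathcal L$ in an off-diagonal corner. For $0<\delta<1$, let
$$\mathcal R=\begin{bmatrix}M_p&\mathcal L\\\mathcal L^*&M_p\end{bmatrix},\qquad Y=\begin{bmatrix}I_p&\delta\Pi\\\delta\Pi&I_p\end{bmatrix}.$$
Then $\mathcal R\subseteq M_{2p}$ is an operator system, and $Y$ is an invertible element of $\mathcal R^+$.

**Proposition IV.4.**

(i) *The matrix $Y$ is not a sum of elements of $\mathcal R$ of rank less than $h$.*

(ii) *If $\delta$ is sufficiently small in terms of $h$ and $r$, then for each $j\in[r]$, the matrix $Y^{\otimes j}$ has a realisation in $\mathcal R^{\otimes j}$ of size at most $jh\,8^j$.*

*Proof.* (i) By Lemma IV.1, the upper right block $Z$ of each such element satisfies $\operatorname{tr}(\Pi Z)=0$. For $Y$, this trace is $\delta h\neq0$.

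(ii) Reorder the tensor factors so that matrices in $M_{2p}^{\otimes j}$ are block matrices indexed by $\sigma,\tau\in\{1,2\}^j$, with blocks in $M_{p^j}$. Let $d(\sigma,\tau)$ be the Hamming distance. Then
$$\mathcal R^{\otimes j}=\sum_{\sigma,\tau}E_{\sigma,\tau}\otimes\mathcal R_{\sigma,\tau},\qquad Y^{\otimes j}=\sum_{\sigma,\tau}\delta^{d(\sigma,\tau)}E_{\sigma,\tau}\otimes\Pi_{\sigma,\tau}.$$
Here $\mathcal R_{\sigma,\tau}$ and $\Pi_{\sigma,\tau}$ are tensor products. Their $i$-th factors are $M_p$ and $I_p$ if $\sigma_i=\tau_i$. Otherwise, the $i$-th factor of $\mathcal R_{\sigma,\tau}$ is $\mathcal L$ or $\mathcal L^*$, and that of $\Pi_{\sigma,\tau}$ is $\Pi$. In particular, $\mathcal R_{\sigma,\sigma}=M_{p^j}$ and $\Pi_{\sigma,\sigma}=I_{p^j}$.

Fix an unordered pair $\{\sigma,\tau\}$ at distance $d\ge1$. Apply Lemma IV.3 to $\mathcal R_{\sigma,\tau}$ and $\Pi_{\sigma,\tau}$, and set
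$$A_a=\delta^{d/2}\,(e_\sigma^*\otimes U_a^*+e_\tau^*\otimes V_a).$$
Then
$$\begin{aligned}A_a^*A_b=\delta^d\bigl(&E_{\sigma,\sigma}\otimes U_aU_b^*+E_{\tau,\tau}\otimes V_a^*V_b\\&+E_{\sigma,\tau}\otimes U_aV_b+E_{\tau,\sigma}\otimes(U_bV_a)^*\bigr),\end{aligned}$$
which lies in $\mathcal R^{\otimes j}$. Thus $(A_a)$ is a realisation, of size at most $3^d\,dh$, of the matrix $W_{\{\sigma,\tau\}}=\sum_aA_a^*A_a$.

This matrix agrees with $Y^{\otimes j}$ in the blocks $(\sigma,\tau)$ and $(\tau,\sigma)$, and its other off-diagonal blocks vanish. Its diagonal blocks are $O(\delta)$, because $U_a$ and $V_a$ do not depend on $\delta$. Consequently,
$$Y^{\otimes j}-\sum_{\{\sigma,\tau\}}W_{\{\sigma,\tau\}}=\sum_\sigma E_{\sigma,\sigma}\otimes D_\sigma,\qquad D_\sigma=I_{p^j}-O(\delta).$$

Choose $\delta$ so small that every $D_\sigma$ is positive definite, for every $j\le r$. Write $D_\sigma=\sum_az_az_a^*$ for suitable vectors $z_a$. Since $\mathcal R_{\sigma,\sigma}=M_{p^j}$, the rows $e_\sigma^*\otimes z_a^*$ form a realisation of $E_{\sigma,\sigma}\otimes D_\sigma$ of size $1$.

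There are $2^{j-1}\binom jd$ unordered pairs at distance $d$. By Lemma III.2 (i), $Y^{\otimes j}$ has a realisation of size at most
$$2^j+2^{j-1}h\sum_{d=1}^j\binom jd\,d\,3^d=2^j+\tfrac38\,jh\,8^j\le jh\,8^j.\qquad∎$$

## V. Applications to complexity

Proposition IV.4 already shows that the subcomplexity of $\mathcal R[Y]$ collapses under tensor powers. It does not bound the complexity, since the realisations constructed there need not span $\mathcal R^{\otimes j}$.

To remedy this, we use the fact that the equation in (2) has only three terms. This allows us to embed $\mathcal R$ in an amplification of the fixed operator system
$$\mathcal T=\left\{\begin{bmatrix}A&B\\C&D\end{bmatrix}: A,B,C,D\in M_3,\ \operatorname{tr}B=\operatorname{tr}C=0\right\}\subseteq M_6.$$

**Lemma V.1.** *For every $p$, the identity has a realisation in $\mathcal T\otimes M_p$ of size $3$ with span $\mathcal T\otimes M_p$.*

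*Proof.* The rows $e_a^*$ realise $I_p$ with size $1$ and span $M_p$. By Lemma III.2 (ii), we may therefore assume that $p=1$. Take the $3\times6$ matrices
$$\tfrac1{\sqrt2}\begin{bmatrix}E_{a,b}-E_{b,a}&0\end{bmatrix},\qquad\tfrac12\begin{bmatrix}0&E_{a,b}+E_{b,a}\end{bmatrix},\qquad\tfrac1{\sqrt2}\begin{bmatrix}0&E_{c,c}\end{bmatrix},$$
where $1\le a<b\le3$ and $c\in[3]$. The sum of $A^*A$ over these matrices is $I_6$. The product of an antisymmetric matrix and a symmetric matrix has trace zero, so their span is contained in $\mathcal T$.

For distinct $a,b,c$, we have
$$(E_{a,b}-E_{b,a})(E_{b,c}-E_{c,b})=E_{a,c},\qquad (E_{a,b}-E_{b,a})^2=-E_{a,a}-E_{b,b}.$$
Hence the span contains the whole upper left block. It contains the whole lower right block because $E_{a,a}(E_{a,b}+E_{b,a})=E_{a,b}$ and $E_{a,a}^2=E_{a,a}$. Finally,
$$(E_{a,b}-E_{b,a})E_{b,b}=E_{a,b},\qquad(E_{a,b}-E_{b,a})(E_{a,b}+E_{b,a})=E_{a,a}-E_{b,b},$$
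so it contains every matrix of trace zero in either off-diagonal block. ∎

**Theorem V.2.** *Let $h,r\ge2$ be integers and let $n=6rh^2$. There is an operator system $\mathcal S\subseteq M_n$ such that*
$$h\le\beta(\mathcal S)\le\gamma(\mathcal S)\le11h$$
*and*
$$\gamma(\mathcal S^{\otimes j})\le jh\,11^j\qquad(1\le j\le r).$$

*Proof.* Keep the notation of Section IV, with $\delta$ as in Proposition IV.4 (ii). Let $\mathcal X=\mathcal T\otimes M_p\subseteq M_n$. This is the space of $6\times6$ block matrices $[X_{a,b}]$ over $M_p$ satisfying
$$X_{1,4}+X_{2,5}+X_{3,6}=0=X_{4,1}+X_{5,2}+X_{6,3}.\tag{5}$$
Define $F=F_1\oplus F_2\in M_{6p,2p}$, where
$$F_1=\begin{bmatrix}K\\-I_p\\-P\end{bmatrix},\qquad F_2=\begin{bmatrix}I_p\\K^*\\Q^*\end{bmatrix}.$$
The matrix $F$ is injective. If $W\in M_{2p}$ has upper right block $Z$, then the first sum in (5), evaluated on $FWF^*$, is $KZ-ZK-PZQ$. Applying the same calculation to $W^*$, we obtain
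$$FWF^*\in\mathcal X\iff W\in\mathcal R.\tag{6}$$
Put $X_0=FYF^*\in\mathcal X^+$.

Let $\mathcal C$ be the cone of sums of elements of $\mathcal X^+$ of rank less than $h$. We claim that $X_0\notin\mathcal C$. Suppose that $X_0=\sum_iX_i$ is such a sum. By positivity, the range of each $X_i$ lies in the range of $X_0$, and hence in the range of $F$. Thus $X_i=FW_iF^*$ for some $W_i\in M_{2p}$ of the same rank as $X_i$. By (6), $W_i\in\mathcal R$. The injectivity of $F$ gives $\sum_iW_i=Y$, contradicting Proposition IV.4 (i).

The elements of $\mathcal X^+$ of trace one and rank less than $h$ form a compact set. Their convex hull is compact, does not contain $0$, and generates $\mathcal C$. Hence $\mathcal C$ is closed, and we may choose $\eta>0$ such that
$$X=X_0+\eta I_n\notin\mathcal C.$$
Set $\mathcal S=\mathcal X[X]$. By Lemma III.2 (iii) and (iv), $\beta(\mathcal S)\ge h$.

For the upper bound, let $1\le i\le r$, and let $(A_a)$ be the realisation of $Y^{\otimes i}$ from Proposition IV.4 (ii). By (6), the matrices $A_a(F^*)^{\otimes i}$ form a realisation of $X_0^{\otimes i}$ in $\mathcal X^{\otimes i}$ of size at most $ih\,8^i$.

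Now let $1\le j\le r$, and expand $X^{\otimes j}=(X_0+\eta I_n)^{\otimes j}$. Consider a term with $i\ge1$ factors equal to $X_0$. After permuting the factors, Lemmas III.2 (ii) and V.1 give it a realisation of size at most $ih\,8^i3^{j-i}$. The remaining term, $\eta^jI_n^{\otimes j}$, has a realisation of size $3^j$ whose span is all of $\mathcal X^{\otimes j}$.

By Lemma III.2 (i), these combine to a realisation of $X^{\otimes j}$ with span $\mathcal X^{\otimes j}$. Lemma III.2 (iv) now gives
$$\gamma(\mathcal S^{\otimes j})\le3^j+\sum_{i=1}^j\binom ji\,ih\,8^i\,3^{j-i}=3^j+8jh\,11^{j-1}\le jh\,11^j.$$
The case $j=1$ is the inequality $\gamma(\mathcal S)\le11h$. ∎

**Corollary V.3.**

(i) *For infinitely many $n$, there is a quantum channel $\Phi$ with domain $M_n$ such that*
$$\gamma(\mathcal S_\Phi)\ge\beta(\mathcal S_\Phi)\ge\frac19\sqrt{\frac n{\ln n}}\qquad\text{and}\qquad\beta^\infty(\mathcal S_\Phi)\le\gamma^\infty(\mathcal S_\Phi)\le12.$$

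(ii) *For each fixed $j$ and each $\pi\in\{\beta,\gamma\}$, the quantity $\pi(\mathcal S^{\otimes j})^{1/j}$ is unbounded as $\mathcal S$ ranges over the operator systems with $\gamma^\infty(\mathcal S)\le12$.*

*Proof.* (i) Apply Theorem V.2 with $r=\lceil24\ln h\rceil$, and choose $\Phi$ with $\mathcal S_\Phi=\mathcal S$. For large $h$, we have $r\le25\ln h\le h$. Since $24\ln(12/11)>2$, it follows that $rh\le h^2\le(12/11)^r$. Therefore
$$\gamma^\infty(\mathcal S)\le\gamma(\mathcal S^{\otimes r})^{1/r}\le11(rh)^{1/r}\le12.$$
Also $n=6rh^2\le150h^2\ln h\le75h^2\ln n$, which gives the lower bound.

(ii) By [10, Proposition IV.5 (iii)], $\pi(\mathcal S^{\otimes j})\ge\pi(\mathcal S)$. For the systems in (i), this gives $\pi(\mathcal S^{\otimes j})^{1/j}\ge h^{1/j}$. ∎

Gribling and Li [9] defined the Haemers bound of an operator system $\mathcal S\subseteq M_n$ by
$$\mathcal H(\mathcal S)=\min\Bigl\{\operatorname{rank}B: m\in\mathbb N,\ B=[B_{a,b}]\in M_m(\mathcal S),\ \sum_{a=1}^mB_{a,a}=I_n\Bigr\}.$$
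It is submultiplicative, and it lies between the zero-error capacity and $\beta(\mathcal S)$. Write $\mathcal H^\infty$ for its regularisation. Since Proposition IV.4 (i) makes no use of positivity, it applies to this parameter as well.

**Corollary V.4.** *For all integers $h,r\ge2$, there is an operator system $\mathcal S'\subseteq M_{2rh^2}$ such that*
$$\mathcal H(\mathcal S')\ge h\qquad\text{and}\qquad\mathcal H(\mathcal S'^{\otimes j})\le\beta(\mathcal S'^{\otimes j})\le jh\,8^j\quad(1\le j\le r).$$
*In particular, for infinitely many $n$ there is an operator system $\mathcal S'\subseteq M_n$ with $\mathcal H(\mathcal S')\ge\frac15\sqrt{n/\ln n}$ and $\mathcal H^\infty(\mathcal S')\le9$.*

*Proof.* Take $\mathcal S'=\mathcal R[Y]$. The upper bound follows from Proposition IV.4 (ii) and Lemma III.2 (iv).

Suppose that a matrix $B$ in the definition of $\mathcal H(\mathcal S')$ had rank less than $h$. Then the matrices $Y^{1/2}B_{a,a}Y^{1/2}$ would lie in $\mathcal R$, have rank less than $h$, and sum to $Y$. This contradicts Proposition IV.4 (i).

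For the last assertion, choose $h$ and $r$ as in the proof of Corollary V.3. Then $\mathcal H^\infty(\mathcal S')\le8\cdot\frac{12}{11}<9$, and $n=2rh^2\le25h^2\ln n$. ∎

**Remark V.5.**

**(i)** The system in Theorem V.2 is obtained by a change of unit from $\mathcal T\otimes M_p$, whose complexity is at most $3$. Its large one-shot complexity is therefore due to the requirement that channels preserve the trace exactly. The parameters $\delta$ and $\eta$ depend on $h$ and $r$, and we make no claim about approximate realisations.

**(ii)** We do not know whether the exponent $1/2$ in Corollary V.3 is optimal. Theorem III.3 reaches $\beta(\mathcal S)=(1-o(1))n$, but the upper bound it gives for $\gamma^\infty(\mathcal S)$ is of order $n^{1/3}$.

**(iii)** For graphs on $n$ vertices, Theorem II.2 shows that $\gamma(G)/\gamma^\infty(G)$ can be of order $\log n$. We do not know whether this ratio can be polynomial in $n$, as it can for general operator systems.
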